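# Certifying Recovered Rewards through the Natural Gradient Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Inverse Reinforcement Learning (GIRL) selects the reward under which the expert's policy gradient is smallest, and never solves the direct problem. Some gradient usually remains, and the size below which the reward can be trusted has been regarded as problem dependent. This paper shows that for the Linear-Quadratic Regulator (LQR) with Gaussian policies there is a universal threshold, $\rho<1$, where $\rho$ is a normalized squared norm of the natural gradient. For a system with $n$ state variables and $m$ inputs, driven by the expert's own noise, the largest possible ratio between the expert's cost and the optimal cost satisfies

$$m\log\frac{C}{C_\star}=\big(n+O(\log 2mn)\big)\cdot 2\operatorname{arsinh}\tan\frac{\pi\rho}{2},$$

uniformly in $\rho<1$. No stability margin, condition number or distribution mismatch with the optimal policy appears. Other disturbances multiply the bound on $C-C_\star$ by a factor that is determined by the demonstrations and cannot be dropped. Finally, we show that GIRL can return a reward that explains the expert $\Omega(n)$ times worse than the best available one, and that keeping the weights away from zero gives a guarantee free of $n$.

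## Introduction

Inverse Reinforcement Learning (IRL) looks for a reward under which demonstrated behavior is optimal. The GIRL algorithm (Pirotta and Restelli 2016) replaces optimality with stationarity: it minimizes a norm of the expert's policy gradient over the reward weights. If the expert is imperfect or the features are incomplete, the minimum is typically positive. Pirotta and Restelli warn that the optimal policy for the recovered reward may then be unrelated to the expert's, and they remark in a footnote that the acceptable residual depends on the problem.

We ask whether it has to. Can the residual gradient itself certify the reward? Gradient domination inequalities (Fazel et al. 2018) do not settle this. Their constants involve the state distribution of the optimal policy, which is the object GIRL avoids computing, or conditioning parameters that can be arbitrarily bad.

We answer the question for the LQR, the main test domain of GIRL. Measured in the Fisher norm and normalized, the residual has a threshold that is the same for every system. Below the threshold we determine the worst-case loss, including its leading constant. The proof reads the gradient as the $L^2$ distance of a rational spectrum from a constant, and the loss as the logarithmic integral of that spectrum. A narrow, deep notch is nearly invisible to the first quantity but not to the second. The number of state variables limits how deep a notch can be.

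## Preliminaries

The state $s\in\mathbb R^n$ and action $a\in\mathbb R^m$ obey $s_{t+1}=A_0s_t+B_0a_t+w_t$, with i.i.d. zero-mean noise. The reward is $-c(s,a)$, where $c$ is a positive definite quadratic form. We absorb the discount factor $\gamma\in(0,1]$ by setting

$$A=\sqrt\gamma A_0,\qquad B=\sqrt\gamma B_0,\qquad W=(1-\gamma)\,\mathbb E[s_0s_0^\top]+\gamma\operatorname{Cov}(w_t).$$

A policy is $\mathcal N(Ks,\Sigma)$, where $\Sigma\succ0$ and $A_K=A+BK$ has spectral radius below one. Its cost $C$ and state matrix $S$ are the averages of $c(s_t,a_t)$ and $s_ts_t^\top$ with weights $(1-\gamma)\gamma^t$, or the long-run averages if $\gamma=1$. Let $X\preceq S$ be the part of $S$ produced by the policy's own noise:

$$S=W+B\Sigma B^\top+A_KSA_K^\top,\qquad X=B\Sigma B^\top+A_KXA_K^\top .$$

We write $|s|_P^2=s^\top Ps$, and $\|\cdot\|$ is the Frobenius norm. Let $P$ solve $|s|_P^2=c(s,Ks)+|A_Ks|_P^2$. Then there are matrices $E$ and $H\succ0$, independent of $\Sigma$ and $W$, such that

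$$c(s,Ks+v)+|A_Ks+Bv|_P^2-|s|_P^2=2v^\top Es+v^\top Hv. \tag{1}$$

Averaging (1) along any policy $(K+D,\Sigma')$ with state matrix $S'$ gives

$$C(K+D,\Sigma')=\operatorname{tr}(PW)+\operatorname{tr}(H\Sigma')+2\operatorname{tr}(D^\top ES')+\operatorname{tr}(D^\top HDS'). \tag{2}$$

In particular, $dC=2\operatorname{tr}(dK^\top ES)+\operatorname{tr}(H\,d\Sigma)$.

We use the standard existence theorem for the Riccati equation (Lancaster and Rodman 1995). If $c$ is positive definite and some gain is stabilizing, there is a stabilizing gain $K_\star$ whose matrices $P_\star,E_\star,H_\star$ satisfy $E_\star=0$. With $\Delta=K-K_\star$, Equation (2) based at $K_\star$ reads

$$C(K,\Sigma)=\operatorname{tr}(P_\star W)+\operatorname{tr}(H_\star\Sigma)+\operatorname{tr}(\Delta^\top H_\star\Delta S). \tag{3}$$

From now on $(K,\Sigma)$ is the expert, who is not assumed to be optimal for any reward. Removing noise always lowers the cost, so we compare the expert with policies of equal entropy, that is, equal $\det\Sigma$. For $m=1$ this is the usual fixed-variance class. Define

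$$\tau=\tfrac1m\operatorname{tr}(H\Sigma),\qquad \tau_\star=\det(H_\star\Sigma)^{1/m}.$$

By (3) and the AM–GM inequality, $\pi_\star=\mathcal N(K_\star s,\tau_\star H_\star^{-1})$ is optimal in the class, with cost $C_\star=\operatorname{tr}(P_\star W)+m\tau_\star$.

## Reliability of the Recovered Reward

**The Residual.** The Fisher metric (Kakade 2002) on this class is

$$\operatorname{tr}(\Sigma^{-1}dK\,S\,dK^\top)+\tfrac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big),\qquad \operatorname{tr}(\Sigma^{-1}d\Sigma)=0.$$

The natural gradient norm $g$ is the largest value of $dC$ over directions of Fisher norm at most one. It does not depend on how the class is parametrized. Applying Cauchy–Schwarz in the variables $\Sigma^{-1/2}dK\,S^{1/2}$ and $\Sigma^{-1/2}d\Sigma\,\Sigma^{-1/2}$ gives

$$g^2=4\operatorname{tr}(\Sigma ESE^\top)+2\|\Sigma^{1/2}H\Sigma^{1/2}-\tau I\|^2. \tag{4}$$

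We remove the scale of the reward by defining

$$\delta^2=\frac{g^2}{2\tau^2},\qquad \rho=\frac{m\delta^2}{m+\delta^2}.$$

Note that $m\tau$ is the derivative of $C$ along $\Sigma\mapsto e^t\Sigma$. Hence $\rho$ involves only policy gradients and the Fisher matrix at the expert, all of which can be estimated from demonstrations without a model.

**The Loss.** We measure how badly a reward explains the expert by

$$L=m\log(\tau/\tau_\star).$$

This quantity controls both the expert's suboptimality and its distance from $\pi_\star$.

**Lemma 1.** *If $W=0$, then $L=m\log(C/C_\star)$. In general, if $S\preceq\kappa X$ with $\kappa\ge1$, then*

$$C-C_\star\le\kappa\tau L\le\frac{\kappa L}{m}\,C,\qquad \mathrm{KL}(\pi\,\|\,\pi_\star)\le\frac{\kappa m}{2}\big(e^{L/m}-1\big),$$

*where the divergence is averaged over the states of the expert $\pi$.*

*Proof.* By (2), $C=\operatorname{tr}(PW)+m\tau$. This gives the first claim, as well as $m\tau\le C$. By (3),

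$$C-C_\star=\big[\operatorname{tr}(H_\star\Sigma)-m\tau_\star\big]+\operatorname{tr}(\Delta^\top H_\star\Delta S),$$

and the bracket is nonnegative. Replacing $S$ by $X$ amounts to setting $W=0$, in which case this expression equals $m(\tau-\tau_\star)$. Thus $C-C_\star\le\kappa m(\tau-\tau_\star)\le\kappa\tau L$. The formula for the divergence between Gaussians gives $\mathrm{KL}=(C-C_\star)/(2\tau_\star)$, and the last claim follows. ∎

The factor $\kappa$ does not depend on the reward or on the optimal policy, and it is determined by the law of the demonstrations. A finite $\kappa$ exists for every controllable system, and $W\preceq(\kappa-1)B\Sigma B^\top$ suffices.

**The Threshold.** For $0\le p<1$ let

$$\Lambda(p)=2\operatorname{arsinh}\tan\frac{\pi p}{2},\qquad\text{and put}\qquad \bar n=n+4+\log(mn).$$

**Theorem 2.** *Let $n,m\ge1$.*

*(a) For every system, every $W$, every reward and every expert with $\rho<1$,*

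$$L\le\bar n\,\Lambda(\rho).$$

*(b) For every $r\in(0,1)$ there is an instance with $W=0$, $\Sigma=I$ and a diagonal cost such that $\rho\le r$ and*

$$L\ge(n-4-\log n)\,\Lambda(r).$$

*(c) If $m\ge2$, then $L$ is unbounded over the instances with $\rho<1$, so the threshold cannot be raised. If $m=1$, then $\rho<1$ always holds.*

The function $\Lambda$ is convex and $\Lambda(1/2)<2$, so $\Lambda(\rho)\le4\rho$ for $\rho\le1/2$. Part (a) and Lemma 1 therefore contain a gradient domination inequality:

$$g\le\tau\quad\Longrightarrow\quad C-C_\star\le 2\kappa\bar n\,g^2/\tau. \tag{5}$$

**Frozen Covariance.** In practice the whole matrix $\Sigma$ is often held fixed. The residual is then $g_K^2=4\operatorname{tr}(\Sigma ESE^\top)$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $H\Sigma$. These are again first-order quantities, since $H=\nabla_\Sigma C$.

**Corollary 3.** *If $S\preceq\kappa X$ and $g_K^2<2\lambda_-^2$, then*

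$$C(K,\Sigma)-C(K_\star,\Sigma)\le\kappa\lambda_+\,\bar n\,\Lambda\!\left(\frac{g_K^2}{2\lambda_-^2}\right).$$

*Proof.* Consider the policy $(K,H^{-1})$ with $W=0$, and mark its quantities with a prime. We have $\tau'=1$ and $\lambda_-H^{-1}\preceq\Sigma\preceq\lambda_+H^{-1}$, so $\lambda_-X'\preceq X\preceq\lambda_+X'$. By (4),

$$\rho'\le2\operatorname{tr}(H^{-1}EX'E^\top)\le g_K^2/(2\lambda_-^2).$$

By (3) and Lemma 1, the difference to be bounded is

$$\operatorname{tr}(\Delta^\top H_\star\Delta S)\le\kappa\lambda_+\operatorname{tr}(\Delta^\top H_\star\Delta X')\le\kappa\lambda_+L'.$$

Now apply Theorem 2(a). ∎

## An Analysis of the Threshold

This section proves Theorem 2. Integrals without limits, and measures of sets, refer to the uniform probability on the circle $|z|=1$.

We have $\Lambda'(p)=\pi/\cos(\pi p/2)$ and $1-p\le\cos(\pi p/2)\le\pi(1-p)/2$. Consequently

$$\Lambda(p)\ge\pi p,\qquad \Lambda(p)\ge2\log\frac1{1-p},\qquad \frac{1-p}{p}\,\Lambda(p)\ \text{ is nonincreasing}. \tag{6}$$

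The last property holds because $\Lambda'/\Lambda\le1/(p(1-p))$.

**Spectral Interpretation.** Let $Y(z)=z(I-zA_K)^{-1}B$. Extend $c$ to a Hermitian form, and define matrices $\Phi(z)\succ0$ and $\Psi(z)\succ0$ on the circle by

$$v^*\Phi v=c(Yv,\,KYv+v)\quad(v\in\mathbb C^m),\qquad \Psi=\Sigma^{1/2}\Phi\Sigma^{1/2}/\tau .$$

Thus $\Phi(z)$ is the cost of perturbing the expert's actions at frequency $z$. Let $f(\lambda)=\lambda-1-\log\lambda\ge0$.

**Lemma 4.**

*(i) $\int\operatorname{tr}\Psi=m$ and $\int\|\Psi-I\|^2\le\delta^2$. Also $\min_{\alpha>0}\int\|\alpha\Psi-I\|^2\le\rho$. Both inequalities are equalities if $W=0$.*

*(ii) $L=-\int\log\det\Psi=\int\operatorname{tr}f(\Psi)$, and $L\le\int\operatorname{tr}f(\alpha\Psi)$ for all $\alpha>0$.*

*(iii) For $\eta>0$ we have $\det(I+\eta\Psi^{-1})=|u_1/u_2|^2$ on the circle, where $u_1,u_2$ are polynomials of degree at most $n$ with no zeros in the closed unit disc.*

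*Proof.* Put $s=Yv$ in the Hermitian extension of (1). Since $A_KY+B=z^{-1}Y$, the two terms containing $P$ cancel, and

$$\Phi=H+EY+(EY)^*.$$

As $Y=\sum_{k\ge1}A_K^{k-1}Bz^k$, we get $\int\Phi=H$, so $\int\operatorname{tr}\Psi=m$. Parseval's identity gives

$$\tau^2\int\|\Psi-I\|^2=\|\Sigma^{1/2}H\Sigma^{1/2}-\tau I\|^2+2\operatorname{tr}(\Sigma EXE^\top).$$

Compare this with (4), using $X\preceq S$, with equality when $W=0$. If $d=\int\|\Psi-I\|^2$, then $\int\|\alpha\Psi-I\|^2=\alpha^2(m+d)-2\alpha m+m$, whose minimum is $md/(m+d)$. This proves (i).

The same cancellation in (1) based at $K_\star$ gives $\Phi=(I+\Delta Y)^*H_\star(I+\Delta Y)$. For any gain $K'$, Sylvester's determinant identity gives

$$\det\big(I+(K-K')Y\big)=\frac{\det(I-zA_{K'})}{\det(I-zA_K)}. \tag{7}$$

Therefore

$$\det\Phi=\det H_\star\,\left|\frac{\det(I-zA_{K_\star})}{\det(I-zA_K)}\right|^2. \tag{8}$$

Both polynomials equal one at the origin and have no zeros in the closed disc. Hence $\int\log\det\Phi=\log\det H_\star$, which says that $\int\log\det\Psi=-L$. It follows that $\int\operatorname{tr}f(\alpha\Psi)=L+mf(\alpha)$, proving (ii).

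Finally, $\Phi+\eta\tau\Sigma^{-1}$ is the spectrum of the positive definite cost $c+\eta\tau|a-Ks|^2_{\Sigma^{-1}}$. Apply (8) to both costs and divide. The common denominator cancels, which proves (iii). ∎

**The Depth of a Notch.** The next lemma is where the number of state variables enters.

**Lemma 5.** *Let $\varphi=|u_1/u_2|^2$, where $u_1,u_2$ are polynomials of degree at most $n$ with no zeros in the closed unit disc. If $\{\varphi>1\}$ has measure at most $p<1$, then $\int\log^+\varphi\le n\Lambda(p)$.*

*Proof.* Up to a constant, $u_1/u_2$ is a product of $n$ factors $(1-a_jz)/(1-b_jz)$ with $|a_j|,|b_j|<1$. Each factor maps the closed disc onto a point or a compact disc that misses the origin, so its argument ranges over an interval shorter than $\pi$. After adding an imaginary constant to $\frac1n\log(u_1/u_2)$, we obtain a function $F$, analytic near the closed disc, with

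$$\operatorname{Re}F=\frac{\log\varphi}{2n},\qquad|\operatorname{Im}F|<\frac\pi2 .$$

On the strip $|y|<\pi/2$ consider the harmonic function

$$h(x+iy)=\operatorname{Re}\int_0^{x+iy}\frac{d\xi}{\cosh\xi}=\arctan\frac{\sinh x}{\cos y}.$$

It has the sign of $x$ and is smaller than $\pi/2$. Hence $\int h(F)^+\le\pi p/2$. Put $\ell=\Lambda(p)/2$, so that $h(\ell)=\pi p/2$.

Let $U=x-h$ for $x>0$ and $U=0$ for $x\le0$. This function is continuous on the strip and harmonic off the segment $x=0$. Across that segment, $\partial_xU$ jumps by $1-1/\cos y\le0$. So $U$ is superharmonic, and $\int U(F)\le U(F(0))$.

We claim that $U(F(0))\le\ell-h(\ell)$. Write $F(0)=x_0+iy_0$, and note that $x-h(x)$ is nonnegative and increasing for real $x\ge0$. If $x_0\le0$, the claim is immediate. If $x_0>0$, then

$$h(x_0)\le h(F(0))=\int h(F)\le h(\ell).$$

Thus $x_0\le\ell$ and $U(F(0))\le x_0-h(x_0)\le\ell-h(\ell)$. We conclude that

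$$\int(\operatorname{Re}F)^+=\int U(F)+\int h(F)^+\le\ell .$$

Multiplying by $2n$ finishes the proof. ∎

**Upper Bound.** *Proof of Theorem 2(a).* By Lemma 4(i), choose $\alpha>0$ so that the eigenvalues $\lambda_j(z)$ of $\alpha\Psi(z)$ satisfy $\int\sum_j(\lambda_j-1)^2\le\rho$. Set

$$\sigma=\frac{1-\rho}{2(n+1)},\qquad p=\frac{(n+1)\rho}{n+\rho}<1 .$$

Since $(1-\sigma)^2\ge1-2\sigma=(n+\rho)/(n+1)$, we have $\rho/(1-\sigma)^2\le p$. By Markov's inequality, the set $Z=\{\min_j\lambda_j<\sigma\}$ has measure at most $p$.

The function $\varphi=e^{-1}\prod_j\big(1+\frac{\sigma}{m\lambda_j}\big)$ is at most one outside $Z$. By Lemma 4(iii), it has the form required in Lemma 5. Therefore

$$\int_Z\sum_j\log\Big(1+\frac{\sigma}{m\lambda_j}\Big)\le n\Lambda(p)+p. \tag{9}$$

Next, for every $\lambda>0$,

$$f(\lambda)\le\mathbf 1_{\{\lambda<\sigma\}}\log\Big(1+\frac\sigma{m\lambda}\Big)+\frac{(\lambda-1)^2}{(1-\sigma)^2}\log\frac m\sigma . \tag{10}$$

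For $\lambda<\sigma$ this follows from $f(\lambda)\le\log(1/\lambda)$. For $\lambda\ge\sigma$ it follows from $f(\sigma)\le\log(1/\sigma)$ and the fact that

$$\frac{f(\lambda)}{(\lambda-1)^2}=\int_0^1\frac{t\,dt}{1+t(\lambda-1)}\quad\text{decreases in }\lambda. \tag{11}$$

Sum (10) over the eigenvalues and integrate. Lemma 4(ii) and (9) give

$$L\le n\Lambda(p)+p\log\frac{em}{\sigma}\le n\Lambda(p)+2\rho\log(4emn)+\log\frac1{1-\rho},$$

where we used $p\le\min(1,2\rho)$. Since $\frac p{1-p}=\frac{n+1}n\cdot\frac\rho{1-\rho}$, the last property in (6) yields $n\Lambda(p)\le(n+1)\Lambda(\rho)$. The other two properties then give

$$L\le\Big(n+\tfrac32+\tfrac2\pi\log(4emn)\Big)\Lambda(\rho)\le\bar n\,\Lambda(\rho).\qquad∎$$

**Lower Bound.** The hard expert controls a chain of integrators and gives it the poles of an inverse Chebyshev high-pass filter.

*Proof of Theorem 2(b).* Let $k\in\{n-1,n\}$ be odd, and let $T_k$ be the Chebyshev polynomial of degree $k$. For $z=e^{it}$ with $|t|\le\pi$, set

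$$\epsilon^2=\frac{1-r}{2k^2},\qquad p=\frac{kr}{k+1-r},\qquad x=\tan\frac{\pi p}2\,\cot\frac t2,\qquad \psi(z)=\frac1{1+\epsilon^2T_k(x)^2}.$$

*The notch is narrow.* The set $\{|x|>1\}=\{|t|<\pi p\}$ has measure $p$. Outside it, $|x|\le\pi p/|t|$, because $\tan(y)/y$ increases on $(0,\pi/2)$. There we also have $|T_k(x)|\le\min(1,k|x|)$, because $k$ is odd. Hence

$$\int(1-\psi)^2<\int(1-\psi)\le p+\frac{\epsilon^2}{2\pi}\int_{-\infty}^{\infty}\min\Big(1,\frac{k^2\pi^2p^2}{t^2}\Big)dt=p(1+2k\epsilon^2)=r. \tag{12}$$

*The notch is deep.* For uniform $t$, the variable $x$ is Cauchy with scale $b=\tan(\pi p/2)$. The Green function $\log|\xi+\sqrt{\xi^2-1}|$ of the complement of $[-1,1]$ is harmonic in the upper half-plane and grows logarithmically. Its boundary values are $\operatorname{arcosh}\max(1,|x|)$. By Poisson's formula, their mean is the value at $ib$, namely $\operatorname{arsinh}b=\Lambda(p)/2$. Since $|T_k(x)|\ge\frac12e^{k\operatorname{arcosh}|x|}$ for $|x|\ge1$,

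$$-\int\log\psi\ge k\Lambda(p)-p\log(4/\epsilon^2). \tag{13}$$

*Realization.* We have $x^2=b^2|1+z|^2/|1-z|^2$. So $|1-z|^{2k}/\psi$ is a strictly positive, even trigonometric polynomial of degree at most $k$. By the Fejér–Riesz theorem,

$$\psi=\mu\,|1-z|^{2k}/|u(z)|^2,$$

where $\mu>0$ and $u$ is a real polynomial of degree at most $k$, with $u(0)=1$ and no zeros in the closed disc.

Let $A$ be the $k\times k$ upper Jordan block with eigenvalue one, and let $B$ be the last basis vector. This pair is controllable, so some gain $K$ has $\det(I-zA_K)=u(z)$, and that gain is stabilizing. Equation (7) with $K'=0$ gives $1+KY=(1-z)^k/u$. Pad $A$, $B$ and $K$ with zeros to reach dimensions $n$ and $m$. Take $W=0$, $\Sigma=I$ and

$$c=\zeta|s|^2+\mu a_1^2+\textstyle\sum_{j>1}a_j^2 .$$

As $\zeta\downarrow0$, the spectrum $\Phi$ decreases uniformly to $\operatorname{diag}(\psi,1,\dots,1)$. By Lemma 4(i) and (12), $\rho\le\int\|\Phi-I\|^2<r$ for small $\zeta$. Moreover $L=m\log\tau-\int\log\det\Phi$. Monotone convergence, (12) and (13) give

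$$\lim_{\zeta\downarrow0}L\ge m\log\Big(1-\frac rm\Big)+k\Lambda(p)-p\log\frac{8k^2}{1-r}.$$

Here $m\log(1-r/m)\ge\log(1-r)$ and $p\le r$. Since $\frac p{1-p}=\frac k{k+1}\cdot\frac r{1-r}$, property (6) gives $k\Lambda(p)\ge(k-1)\Lambda(r)$. Using (6) once more,

$$\lim_{\zeta\downarrow0}L\ge\Big(k-2-\tfrac1\pi\log(8k^2)\Big)\Lambda(r)>(n-4-\log n)\,\Lambda(r).$$

Any sufficiently small $\zeta>0$ therefore works. ∎

*Proof of Theorem 2(c).* For $m\ge2$, take $A,B,K,W$ to be zero, $\Sigma=I$ and $c=|s|^2+\zeta a_1^2+\sum_{j>1}a_j^2$. Then $\Phi=\operatorname{diag}(\zeta,1,\dots,1)$. As $\zeta\downarrow0$ we have $\rho\le(1-\zeta)^2<1$ and $L\to\infty$. For $m=1$, $\rho=\delta^2/(1+\delta^2)<1$. ∎

## Linear Reward Settings

Let $c_{\boldsymbol\omega}=\sum_{i=1}^q\omega_ic_i$, with positive definite features $c_i$ and weights in the unit simplex. Rescale each feature so that its value of $\tau$ is one. Then $\tau=1$ on the whole simplex, and both the gradient and $\Psi$ are linear in $\boldsymbol\omega$. GIRL in the Fisher norm is the quadratic program

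$$\boldsymbol\omega^A\in\arg\min_{\boldsymbol\omega}g(\boldsymbol\omega)^2.$$

It minimizes $\rho$, so it returns the reward with the best certificate in Theorem 2.

**Comparison with the Best Explanation.** One would also like $L(\boldsymbol\omega^A)$ to be close to the smallest loss in the class. The first example below shows that it can be $\Omega(n)$ times larger. Away from the boundary of the simplex, however, the dimensions disappear.

**Theorem 6.** *For all weights with $\omega_{\min}=\min_i\omega_i>0$, and with no restriction on $\rho$,*

$$L(\boldsymbol\omega)\le\min_{\boldsymbol\omega'}L(\boldsymbol\omega')+\Big(1+2\log\frac1{\omega_{\min}}\Big)\,g(\boldsymbol\omega)^2 .$$

*Proof.* For any $\boldsymbol\omega'$ in the simplex, $\Psi_{\boldsymbol\omega}\succeq\omega_{\min}\Psi_{\boldsymbol\omega'}$. Corresponding ordered eigenvalues therefore satisfy $\lambda\ge\omega_{\min}\lambda'$. If $\lambda<1/2$, then

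$$f(\lambda)\le-\tfrac12+\log\frac1{\omega_{\min}}-\log\lambda'\le f(\lambda')+\tfrac12+\log\frac1{\omega_{\min}},$$

and $4(\lambda-1)^2\ge1$. If $\lambda\ge1/2$, then (11) gives $f(\lambda)\le(\lambda-1)^2$. In both cases

$$f(\lambda)\le f(\lambda')+\Big(2+4\log\frac1{\omega_{\min}}\Big)(\lambda-1)^2 .$$

Sum over the eigenvalues, integrate, and apply Lemma 4 with $\delta^2=g^2/2$. ∎

This suggests reporting $(1-\eta)\boldsymbol\omega^A+\eta\mathbf 1/q$ instead of a sparse solution. The gradient norm grows by at most $\eta\,g(\mathbf 1/q)$, and the coefficient in Theorem 6 is at most $1+2\log(q/\eta)$.

**Approximate Case.** Suppose that the gradient of each feature is estimated to within $\bar\epsilon$ in the dual Fisher norm. By the triangle inequality, $g(\boldsymbol\omega)$ exceeds its estimate by at most $\bar\epsilon$, simultaneously for all weights. Theorems 2(a) and 6 are monotone in $g$, so they apply with this upper bound. The Jacobian need not be well conditioned, and a reward can be certified even when the weights are not identifiable.

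## Related Work

Pirotta and Restelli (2016) bound the error in the weights when the expert is exactly optimal for a reward in the class. Ramponi et al. (2020) take the covariance of the estimated Jacobian into account. Minimizing the residual of optimality conditions is also standard in inverse optimization (Keshavarz, Wang, and Boyd 2011). Our question is what a nonzero residual implies about an arbitrary expert.

The closest results are gradient domination inequalities. For deterministic linear policies, Fazel et al. (2018) prove

$$C-C_\star\le\frac{\|S_\star\|_{\mathrm{op}}}{\sigma_{\min}(S)^2\,\sigma_{\min}(R)}\,\|\nabla C\|^2,$$

where $S_\star$ is the state matrix of the optimal policy and $R$ is the action cost. Bu et al. (2019) estimate such constants from the system data, Cai et al. (2019) use the inequality for imitation learning, and Sontag (2025) discusses its variants. Those constants are unbounded in fixed dimension. Inequality (5) involves only the dimensions and on-policy quantities, and Theorem 2 gives the sharp nonlinear form. It does not subsume the earlier bounds, since it needs a randomized expert and $\kappa$ may be large. Its role resembles that of the Newton decrement for self-concordant functions (Nesterov and Nemirovskii 1994), although the LQR cost is not convex.

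Several ingredients are classical. The factorization of $\Phi$ is a form of the return-difference identity behind Kalman's (1964) frequency criterion for inverse optimality, and Theorem 2 can be read as a stability result for that criterion. Lemma 4(ii) is the Szegő–Kolmogorov formula, and $\int\operatorname{tr}f(\Psi)$ is the Itakura–Saito divergence. Lemma 5 uses the harmonic-measure and superharmonic-function method of sharp conjugate function inequalities (Davis 1974; Essén, Shea, and Stanton 2002). It is closely related to the weak-type $(\infty,\infty)$ inequality of Osękowski (2016). The function $\psi$ is the standard inverse Chebyshev filter.

## Examples

**GIRL Can Lose a Factor of $n$.** Take the single-input instance of Theorem 2(b) with $r\le1/10$, scaled so that $\tau=1$. Its spectrum satisfies $d:=\int(\Psi-1)^2\le\beta^2$, where $\beta=\sqrt{r/(1-r)}\le1/3$. Add two inputs with unit noise and zero gain that do not affect the state. Consider the features

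$$c_1=c+(1+\beta)a_2^2+(1-\beta)a_3^2,$$

$$c_2\propto\zeta'|s|^2+(a_1-Ks)^2+(1+2\beta)a_2^2+(1-2\beta)a_3^2 .$$

As $\zeta'\downarrow0$, the spectrum of $c_2$ tends to $\operatorname{diag}(1,1+2\beta,1-2\beta)$. At weights $(1-t,t)$, the convex quadratic $g^2/2$ tends to $(1-t)^2d+2(1+t)^2\beta^2$, whose slope at $t=0$ is positive. So for small $\zeta'$, GIRL returns $c_1$. Its loss is at least $\pi(n-4-\log n)\,r$, whereas the loss of $c_2$ tends to $-\log(1-4\beta^2)<8r$.

**The Factor $\kappa$ Cannot Be Dropped.** Let $\gamma=1$ and $\Sigma=1$. Fix $\beta\in(0,1)$ and $V>0$, and for $\nu\in(0,1)$ take

$$A=\begin{pmatrix}1&1\\0&\nu\end{pmatrix},\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad K=(-\beta,\,0),\quad W=\operatorname{diag}\big(0,\,V(1-\nu^2)\big),$$

with $c=a^2+\zeta|s|^2$. The second state variable is a slow disturbance. At $\zeta=0$ the Lyapunov equations give

$$\tau=\frac2{2-\beta},\qquad E=\frac{\beta}{2-\beta}\Big(-1,\ \frac1{1-\nu(1-\beta)}\Big),\qquad X=\operatorname{diag}\Big(\frac1{\beta(2-\beta)},\,0\Big).$$

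As $\nu\uparrow1$, we have $S-X\to Vyy^\top$ with $y=(1/\beta,1)^\top$, and $Ey\to0$. Hence $ESE^\top\to\beta/(2-\beta)^3<\beta$, while $C\to\tau+V$.

For fixed $\nu$, the gain $(-\beta',0)$ has $S_{11}=O(1/\beta')$, so its cost $1+\beta'^2S_{11}$ tends to one as $\beta'\downarrow0$. Choosing $\nu$, then $\beta'$, then $\zeta>0$, we obtain $\rho<2\beta$ and $C/C_\star>V$. With arbitrary disturbances, therefore, no function of $\rho$ and the dimensions alone bounds the cost ratio.

## Conclusions and Future Work

For the LQR with Gaussian policies, the residual left by GIRL certifies the recovered reward. The threshold is $\rho<1$, and the worst-case loss below it is $n\Lambda(\rho)$, up to an additive logarithm in the coefficient. Weights bounded away from zero compete with the best reward in the class at no cost in the dimension. It remains open whether the logarithmic term is needed, and whether a comparable certificate exists for any natural class of nonlinear systems.
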